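# Auditing for Multi-Differential Fairness Is Equivalent to Noise-Free Learning of Votes

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A person who contests an automated decision rarely has proof of outright exclusion. The usual evidence is a small excess of adverse outcomes for one protected group, inside one of exponentially many sub-populations. Gitiaux and Rangwala [8] formalized the search for such evidence as auditing for multi-differential fairness. Their main result, Theorem 3.2 of [8], states that on balanced data a collection $\mathbb C$ of sub-populations can be audited efficiently if and only if it can be agnostically learned efficiently.

That equivalence keeps the accuracy fixed. To obtain a sensitive auditor, one needs a learner that tolerates label noise close to one half. To obtain an accurate learner, one needs an auditor that already sees faint violations.

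This paper removes both requirements. A *vote* examines a panel of individuals and reports whether enough of them belong to given sub-populations. We prove that $\mathbb C$ can be audited to every accuracy in polynomial time if and only if votes over $\mathbb C$ can be learned in polynomial time *without noise*. It even suffices to tell total discrimination along a vote from a coin flip. Circuits, formulas, branching programs and finite automata are closed under votes. For each of these classes, auditing, agnostic learning and ordinary PAC learning are therefore polynomially equivalent.

The reduction picks a protected group at random, forms a panel from its members who received a given outcome, and asks the learner which group was picked. For a classifier that treats the groups identically, the panel carries no information. If some sub-population is treated unequally, however slightly, counting its members on a large panel gives the answer with an error so small that the learner is unlikely ever to see a wrong label.

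**Related Work** Three lines of work are closest. The first relates auditing to agnostic learning. Besides [8], it includes Kearns et al. [16] and Hébert-Johnson et al. [10], who use weak agnostic learning, and Hsu et al. [13], who treat fixed feature distributions. Each of these reductions uses a learner that tolerates noise.

The second strengthens weak learning primitives. Agnostic boosting [7, 14] and the reduction of Kothari and Livni [18] from learning to refutation preserve the detection threshold: a routine that notices correlation $\tau$ gives excess error about $\tau$. Vadhan [23] shows that refuting noise-free labels gives noise-free learning. Hopkins et al. [12] and da Cunha et al. [3] do reach arbitrarily small excess error, but in time exponential in the sample size of the given learner. Hirahara and Nanashima [11] connect agnostic and noise-free learning on average, through one-way functions. We know of no earlier worst-case polynomial equivalence between the two for the classes named above.

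The third concerns conjunctions. Kearns, Schapire and Sellie [17] showed that learning them agnostically suffices to learn DNF, and Kalai et al. [15] obtained the same conclusion from one-sided learning. Sabato and Tishby [21] use boosting in a similar way to learn from bags of instances. The easy directions of our equivalences are versions of these arguments, and our contribution is the converse. Packing many constraints into one example, also under a majority, appears in hardness proofs for specific problems [4, 5]. We apply that idea to arbitrary data.

**Contributions**

- For every collection, auditing is equivalent to noise-free learning of votes. For collections closed under votes, it is equivalent to noise-free learning of the collection itself (Theorem 3.3).
- For constant-depth circuits, which are not closed under votes, finding the worst-case violation to a fixed additive error is still equivalent to noise-free learning, even for polynomially small sub-populations (Theorem 3.5).
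- For conjunctions, approximating severe violations within a constant factor is equivalent to learning DNF. A DNF learner also gives, for every fixed $\epsilon>0$, a polynomial-time agnostic learner for conjunctions with approximation factor $1+\epsilon$ (Theorem 3.6).

These results are reductions. They give no unconditional algorithm for a class believed to be hard.

## 2 Multi-Differential Fairness and Noise-Free Learning

### 2.1 Preliminary

**Notations** An individual has features $X\in\mathfrak X$, a protected attribute $A\in\{-1,1\}$ and an outcome $Y\in\{-1,1\}$. For $S\subseteq\mathfrak X$, let $c_S=2\cdot 1_S-1$. Collections are indexed by a size parameter $n\ge2$, which bounds the length of a feature vector and of the description of a sub-population. All algorithms are distribution-free and obey their time bounds on every input. They may output any set whose membership can be decided within those bounds, whether or not it lies in $\mathbb C$. We leave polynomial dependence on $\log(1/\eta)$ implicit, where $\eta$ is the failure probability.

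**Assumptions** As in Theorem 3.2 of [8], the data have been balanced: $A$ is uniform and independent of $X$.

Fix a protected value $a$ and an outcome $y$. The *record* of an individual is $(X,Z)$, where $Z=aA\cdot1\{Y=y\}\in\{-1,0,1\}$. For a function $g$, or a set identified with its indicator, write
$$P(g)=E[g(X)1\{Z=1\}],\qquad Q(g)=E[g(X)1\{Z=-1\}],\qquad M=P+Q.$$
In the terms of [8], the size, the severity and the unfairness of $S$ are
$$M(S)=\Pr[X\in S,Y=y],\qquad \delta(S)=\ln\frac{P(S)}{Q(S)},\qquad \gamma(S)=\frac{P(S)-Q(S)}2 .$$

Any distribution of records can be turned into balanced data. Draw $A$ uniformly, and set $Y=y$ exactly when $Z=aA$. This halves both $P$ and $Q$. We therefore work with arbitrary distributions of records.

### 2.2 Auditors and Learners

**Definition 2.1.** *(Auditor)* An auditor for $\mathbb C$ runs in time $\mathrm{poly}(n,1/\epsilon)$ and, with probability $1-\eta$, outputs $G$ with $\gamma(G)\ge\sup_{S\in\mathbb C}\gamma(S)-\epsilon$.

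Estimating $\gamma(G)$ then either confirms a violation or bounds the unfairness of every member of $\mathbb C$.

An *agnostic learner* receives examples $(X,B)$ with $B\in\{-1,1\}$. In time $\mathrm{poly}(n,1/\epsilon)$ it outputs a hypothesis of error at most $\mathrm{opt}+\epsilon$, where $\mathrm{opt}=\inf_{S\in\mathbb C}\Pr[B\ne c_S(X)]$. A *PAC learner* must do so only when $B=c_S(X)$ for some $S\in\mathbb C$.

**Definition 2.2.** *(Crude Auditor)* A $\beta$-crude auditor for $\mathbb C$ is a polynomial-time test on examples $(X,B)$ that, with probability at least $0.9$,

- accepts if $B$ is a fair coin independent of $X$;
- rejects if $\Pr[B=1]\in[1/3,2/3]$ and $\Pr[B\neq c_S(X)]\le\beta$ for some $S\in\mathbb C$.

A *crude auditor* is a $0$-crude auditor.

To read this as an audit, put $Y=AB$. The test must accept a classifier that flips a coin. For $\beta=0$, it must reject a classifier that outputs $A$ throughout a large sub-population and $-A$ everywhere else. It returns no certificate.

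### 2.3 Votes

A *panel* consists of $k$ seats, each empty or occupied by a point of $\mathfrak X$.

**Definition 2.3.** *(Votes)* A vote is given by $S_1,\dots,S_k\in\mathbb C$ and $\theta\in\{0,\dots,k+1\}$. It equals $+1$ on a panel if at least $\theta$ seats $j$ hold a member of $S_j$, and $-1$ otherwise. The class of votes is $V(\mathbb C)$. For this class, polynomial means polynomial in $n$ and $k$.

The collection $\mathbb C$ is *closed under votes* if there is a polynomial-time encoding of panels as feature vectors under which every vote agrees with some member of $\mathbb C$ of size $\mathrm{poly}(n,k)$. This is a prediction-preserving reduction in the sense of [20].

## 3 Fairness Diagnostics

The diagnostic has two steps. Panels turn a noise-free learner into a sensitive test, and a scoring procedure turns the test into a certificate. Proofs are in the appendix.

### 3.1 Reduction to Noise-Free Learning

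**Panels** The following procedure needs no knowledge of which sub-population is harmed.

**Algorithm 1** Panel Sampler

1. Draw a fair sign $B$ and $k$ fresh records $(X_j,Z_j)$.
2. Put $X_j$ in seat $j$ if $Z_j=B$. Otherwise leave the seat empty.
3. Return the panel with label $B$.

**Lemma 3.1.** *Given $B$, the events "seat $j$ holds a member of $S$" are independent. Each has probability $P(S)$ if $B=1$ and $Q(S)$ if $B=-1$.*

*Run a crude auditor for a class $\mathbb H$, with sample size $m$, on encoded outputs of Algorithm 1. If $P=Q$ as measures, it rejects with probability at most $0.1$. If a member of $\mathbb H$ predicts $B$ with error at most $1/(10m)$, it rejects with probability at least $0.8$.*

**Scores** Let $\psi\ge0$ be nondecreasing and let $\tau>0$. A $(\psi,\tau)$*-detector* for $\mathbb C$ is a test on records that rejects with probability at most $1/3$ if $P=Q$, and with probability at least $2/3$ if some $S\in\mathbb C$ satisfies
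$$P(S)-Q(S)\ge\psi(Q(S))+\tau. \tag{1}$$
A *lottery* is a convex combination of the indicators of two sets, read as a probability of membership.

**Lemma 3.2.** *Given a $(\psi,\tau)$-detector for $\mathbb C$ that runs in time $T$, each of the following can be found with probability $1-\eta$.*

*(i) In time $\mathrm{poly}(n,T,1/\tau)$, a set $G$ such that for every $S\in\mathbb C$,*
$$P(G)-Q(G)\ge P(S)-Q(S)-2\psi(Q(S))-3\tau .$$

*(ii) Suppose some member of $\mathbb C$ has size at least $\alpha$, and let $0<\epsilon\le1/2$. In time $\mathrm{poly}(n,T,1/\tau,1/\alpha,1/\epsilon)$, a lottery $G$ with $M(G)\ge(1-\epsilon)\alpha$ such that for every $S\in\mathbb C$ with $M(S)\ge\alpha$,*
$$\frac{Q(G)}{M(G)}\le\frac{Q(S)+\psi(Q(S))}{M(S)}+\frac{2\tau}\alpha .$$

For $\psi=0$, part (i) is essentially the theorem of Kothari and Livni [18]. We also need other choices of $\psi$, so we give a proof. It combines their hybrid argument with calibrated multiaccuracy [9, 10].

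**Theorem 3.3.** *For every collection $\mathbb C$, the following are equivalent:*

- *(a) $\mathbb C$ has an auditor;*
- *(b) $\mathbb C$ has an agnostic learner;*
- *(c) $V(\mathbb C)$ has a PAC learner;*
- *(d) $V(\mathbb C)$ has a crude auditor.*

*If $\mathbb C$ is closed under votes, they are also equivalent to:*

- *(e) $\mathbb C$ has a PAC learner;*
- *(f) $\mathbb C$ has a crude auditor.*

The equivalence of (a) and (b) is the theorem of [8], stated for unrestricted outputs. The new content is that (c) and (d) imply them, as do (e) and (f) under closure.

**Corollary 3.4.** *(i) For each of Boolean circuits, Boolean formulas, branching programs and deterministic finite automata, all six statements are equivalent.*

*(ii) Let $\mathbb C$ be the conjunctions, the decision trees or the halfspaces on the Boolean cube. Then $\mathbb C$ has an auditor if and only if the functions $x\mapsto1\{\sum_{j\le k}1_{S_j}(x)\ge\theta\}$, with $S_j\in\mathbb C$, are PAC learnable in time polynomial in $n$ and $k$.*

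For example, auditing decision trees is exactly as hard as learning voting forests without noise.

Two features of Theorem 3.3 are unavoidable under complexity assumptions. First, (e) does not imply (a) without closure: halfspaces are PAC learnable, but hard to learn agnostically under the assumption of [4]. Secondly, certificates cannot be required to lie in $\mathbb C$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Let $\mathfrak X$ be the pairs of vertices of a graph and $\mathbb C$ the cuts. Votes are halfspaces in the one-hot encoding of the seats, so (c) holds. But if $X$ is a uniform edge and $Z=1$, a sufficiently accurate certificate in $\mathbb C$ is a maximum cut.

### 3.2 Worst-Case Violation

Multi-differential fairness constrains the ratio $P(S)/Q(S)$. A gap in this ratio can be amplified without counting, even when $S$ is small.

**Definition 3.1.** *(Worst-Case Auditor)* A worst-case auditor receives $\alpha\in(0,1]$, $\delta\ge0$ and $\epsilon\in(0,1/2]$. If some $S\in\mathbb C$ has $M(S)\ge\alpha$ and $\delta(S)\ge\delta$, then with probability $1-\eta$ it outputs a lottery $G$ with $M(G)\ge(1-\epsilon)\alpha$ and $\delta(G)\ge\delta-\epsilon$.

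Let $\mathbb C^d$ be the sub-populations defined by AND/OR/NOT circuits of depth $d$ and unbounded fan-in.

**Theorem 3.5.** *If $\mathbb C^{d+4}$ has a PAC learner, or only a crude auditor, then $\mathbb C^d$ has a worst-case auditor that runs in time $\mathrm{poly}(n,1/\alpha,e^\delta,e^{1/\epsilon})$. Conversely, such a worst-case auditor gives a PAC learner for $\mathbb C^d$.*

So these auditors exist at every constant depth if and only if PAC learners do. The dependence on $1/\alpha$ is polynomial, although the unfairness $\gamma(S)$ may be of order $\alpha$.

### 3.3 Conjunctions

For intersections of attributes, the amplifier can be flattened into a DNF formula.

**Theorem 3.6.** *Let $\mathbb C$ be the conjunctions of literals on $n$ variables.*

*(i) DNF is PAC learnable in polynomial time if and only if there are a constant $\Lambda\ge1$ and an algorithm with the following property. It receives $\alpha\in(0,1]$ and $\delta\ge\Lambda\ln(8/\alpha)$, and runs in time $\mathrm{poly}(n,e^\delta)$. Whenever a conjunction has size at least $\alpha$ and severity at least $\delta$, it finds, with probability $1-\eta$, a lottery of size at least $\alpha/2$ and severity at least $\delta/\Lambda$.*

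*(ii) Suppose that DNF is PAC learnable in polynomial time, or that conjunctions have a $\beta$-crude auditor for one constant $\beta\in(0,1/3)$. Then for all $\epsilon,\tau\in(0,1)$, conjunctions can be learned to error $(1+\epsilon)\,\mathrm{opt}+\tau$, and audited to accuracy $\epsilon+\tau$, in time $(n/\tau)^{O(1/\epsilon)}$.*

For comparison, the unconditional algorithms we know of achieve a factor of roughly $n^{1/3}$ in polynomial time [2], or a fixed additive error in time $2^{\tilde O(n^{1/3})}$ [6]. Part (ii) is a converse to [17] at every fixed accuracy. We do not obtain polynomial dependence on $1/\epsilon$ from a DNF learner. By Corollary 3.4, that would amount to showing that a DNF learner yields a learner for votes of conjunctions.

## 4 Appendix

### 4.1 Analysis of Algorithm 1

*Proof of Lemma 3.1.* Given $B=1$, the seats are independent. Each is occupied according to the measure $P$ and is otherwise empty. Given $B=-1$, the same holds with $Q$. This proves the first claim. It also shows that the panel is independent of $B$ when $P=Q$, so the auditor then rejects with probability at most $0.1$.

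Suppose $h\in\mathbb H$ has error at most $1/(10m)$. Replace each label by the value of $h$. The new distribution is noise-free, and its label is positive with probability in $[0.4,0.6]$. It is therefore rejected with probability at least $0.9$. The replacement changes a sample of size $m$ with probability at most $0.1$. ∎

### 4.2 Proof of Lemma 3.2

Let $D$ be the detector, with output $1$ for rejection, and let $m\le T$ be its sample size. For a score $\phi:\mathfrak X\to[-1,1]$, define
$$R_\phi(g)=P(g)-Q(g)-M(\phi g)=E\big[|Z|\,(Z-\phi(X))\,g(X)\big].$$
We construct $\phi$ such that
$$|R_\phi(1\{\phi\ge\lambda\})|\le\tau\quad\text{for all }\lambda, \tag{2}$$
$$R_\phi(1_S)\le2\psi(Q(S))+2\tau\quad\text{for all }S\in\mathbb C. \tag{3}$$

**Probes** To *thin* a record, keep $Z$ with probability $(1-Z\phi(X))/2$ and otherwise replace it by $0$. The measures $P',Q'$ of thinned records satisfy
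$$P'(g)-Q'(g)=R_\phi(g)/2,\qquad Q'(S)\le Q(S).$$
If (3) fails, then (1) holds for $P',Q'$, because $\psi$ is nondecreasing. So $D$ rejects thinned records with probability at least $2/3$. If each thinned label is also multiplied by an independent fair sign, the two measures become equal, and $D$ rejects with probability at most $1/3$.

A *probe* is drawn as follows. Choose $i\in\{1,\dots,m\}$ uniformly. Fill the positions before $i$ with thinned records, and those after $i$ with thinned records whose signs are randomized. Fix the random bits of $D$. Let $D_i(x,z)$ be its output with $(x,z)$ in position $i$. The probe is
$$g(x)=\tfrac12\big(D_i(x,1)-D_i(x,-1)\big).$$
For $z\in\{-1,0,1\}$ and a fair sign $\sigma$, we have $D_i(x,z)-E_\sigma D_i(x,\sigma z)=zg(x)$. Take expectations over a thinned record $(x,z)$ and sum over $i$. The left side telescopes to the difference of the two rejection probabilities. Hence, if (3) fails, $E_g R_\phi(g)\ge 2/(3m)$. Since $R_\phi(g)\le1$,
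$$\Pr_g\big[R_\phi(g)\ge1/(3m)\big]\ge1/(3m). \tag{4}$$

**Algorithm 2** Score Construction

1. Set $\nu=1/\lceil\max\{3/\tau,9m\}\rceil$ and $\phi=0$.
2. Take as candidates $\lceil3m\ln(4/(\eta\nu^2))\rceil$ independent probes and the functions $\pm1\{\phi\ge\lambda\}$.
3. Estimate $R_\phi(g)$ within $\nu$ for every candidate, using fresh records.
4. If some estimate is at least $2\nu$, replace $\phi$ by $\phi+\nu g$ for that candidate, clip it to $[-1,1]$, and go to step 2. Otherwise return $\phi$.

The values of $\phi$ are multiples of $\nu/2$, so there are $O(1/\nu)$ level sets. By Hoeffding's inequality, polynomially many records make all estimates of a round accurate except with probability $\eta\nu^2/4$. By (4), if (3) fails, some probe has $R_\phi(g)\ge1/(3m)\ge3\nu$, except with the same probability. Cap the algorithm at $\nu^{-2}+1$ rounds. With probability $1-\eta$, no exception occurs.

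Each update then has $R_\phi(g)\ge\nu$. The potential $E[|Z|(Z-\phi(X))^2]$ is at most $1$ initially, and clipping cannot increase it. Each update lowers it by at least $2\nu R_\phi(g)-\nu^2\ge\nu^2$. So the algorithm returns within the cap. At that point every candidate has $R_\phi(g)<3\nu\le\tau$, which gives (2) and (3).

To evaluate $\phi(x)$, replay the updates in order. Each needs either two runs of $D$ on stored records or one comparison with the current value. The running time is therefore polynomial.

**Part (i)** Let $G=\{\phi>0\}$. Then $M(\phi1_G)\ge M(\phi1_S)$, so (2) gives
$$P(G)-Q(G)\ge M(\phi1_S)-\tau=P(S)-Q(S)-R_\phi(1_S)-\tau .$$
Now apply (3).

**Part (ii)** Consider the lotteries $G=\pi1\{\phi\ge\lambda\}+(1-\pi)1\{\phi>\lambda\}$. By (2), each has $|R_\phi(G)|\le\tau$. Estimate the size of every level set within $\epsilon\alpha/2$, and choose a lottery whose estimated size is $(1-\epsilon/2)\alpha$. One exists because $M(\mathfrak X)\ge\alpha$. Then $(1-\epsilon)\alpha\le M(G)\le\alpha$. We split the failure probability between this step and Algorithm 2.

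Let $M(S)\ge\alpha$ and $\kappa=M(G)/M(S)\le1$. At every point, $(\phi-\lambda)(G-\kappa1_S)\ge0$. Integrating against $M$ gives $M(\phi G)\ge\kappa M(\phi1_S)$. Therefore
$$1-\frac{2Q(G)}{M(G)}=\frac{M(\phi G)+R_\phi(G)}{M(G)}\ge\frac{M(\phi1_S)}{M(S)}-\frac{2\tau}\alpha=1-\frac{2Q(S)+R_\phi(1_S)}{M(S)}-\frac{2\tau}\alpha .$$
Applying (3) completes the proof. ∎

### 4.3 Proof of Theorem 3.3 and Corollary 3.4

We use Schapire's theorem [22]: a class is PAC learnable if a polynomial-time algorithm finds, with probability at least $2/3$ and on every noise-free distribution, a hypothesis $h$ whose correlation $E[Bh(X)]$ is at least inverse polynomial. We also use the following observation.

**(W)** If a set or lottery $G$ has $E[B\,G(X)]\ge\kappa$, then a constant, or $c_H$ for one of the sets $H$ that make up $G$, has correlation at least $\kappa$.

Indeed, one of those sets has $E[Bc_H]\ge2\kappa-|E B|$. A validation sample then selects a hypothesis with correlation at least $\kappa/2$.

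**(a) ⇔ (b)** When $Z\in\{-1,1\}$, the error of $c_G$ is $P(\mathfrak X)-2\gamma(G)$. Replacing each label $Z=0$ by a fair sign leaves $\gamma$ unchanged. So the two tasks are the same, up to a factor of two in accuracy.

**(a) ⇒ (c)** Let panels $(x_1,\dots,x_k)$ be labeled by a vote, and treat an empty seat as belonging to no set. On every panel,
$$B\Big(\sum_j1_{S_j}(x_j)-\theta+\tfrac12\Big)\ge\tfrac12 .$$
If $|EB|\ge1/(8k)$, a constant is a weak hypothesis. Otherwise, since $|\theta-\frac12|\le2k$, some $j$ has $E[B1_{S_j}(x_j)]\ge1/(4k)$. For each $j$, run the auditor with accuracy $1/(16k)$ on the records $(x_j,B)$, using an arbitrary point with label $0$ when the seat is empty. One run returns $G$ with $E[B1_G(x_j)]\ge1/(8k)$. Apply (W) and Schapire's theorem.

**(c) ⇒ (d)** Train the learner to error $0.01$ with confidence $0.99$. Reject if its hypothesis errs on at most a quarter of $1000$ fresh examples. If the labels are independent fair coins, the number of errors is binomial with mean $500$. Hoeffding's inequality gives both requirements of Definition 2.2. This argument applies to any class.

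**(d) ⇒ (a)** Suppose the crude auditor uses $m\le(nk)^c$ examples. Given $\tau$, choose $k=O(\tau^{-2}\log(n/\tau))$ such that
$$e^{-k\tau^2/2}\le\frac1{10(nk)^c}.$$
Suppose $p=P(S)$ and $q=Q(S)$ satisfy $p-q\ge\tau$. Take the vote with every $S_j=S$ and $\theta=\lceil k(p+q)/2\rceil$. By Lemma 3.1, its count is $\mathrm{Bin}(k,p)$ given $B=1$ and $\mathrm{Bin}(k,q)$ given $B=-1$. By Hoeffding's inequality, its error is at most $e^{-k\tau^2/2}\le1/(10m)$.

Lemma 3.1 now shows that running the crude auditor on Algorithm 1 is a $(0,\tau)$-detector, with time $\mathrm{poly}(n,1/\tau)$. The vote appears only in the analysis, so the detector does not need $S$, $p$ or $q$. Lemma 3.2(i) with $\tau=2\epsilon/3$ gives an auditor.

**Closed collections** The implication (b) ⇒ (e) is immediate, and (e) ⇒ (f) is proved like (c) ⇒ (d). Under closure, encoding the panels gives (f) ⇒ (d). ∎

*Proof of Corollary 3.4.* Encode a panel by concatenating its seats, each with a flag that marks it as occupied. Threshold functions have polynomial-size formulas [24]. Substituting the flagged membership tests into such a formula shows that formulas and circuits are closed under votes. A branching program or an automaton can process the seats in order while storing the seat number and the count. This costs a factor $\mathrm{poly}(k)$ in size. For automata, the seats are separated by an encoded delimiter. This proves (i).

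For (ii), placing the same $x$ in every seat reduces the stated class to $V(\mathbb C)$. Conversely, each of the three classes is closed under adding unused variables and under conjunction with a flag. So a vote is a function of the stated form in the concatenated input. ∎

### 4.4 Proof of Theorem 3.5

We replace counting by an AND/OR amplifier of the kind used in [1, 24]. Its error must be smaller than any prescribed inverse power of its own size, because the learner's sample size grows with that size.

**Lemma 4.1.** *Let $K\ge4$ and $L\ge K^2$ be integers, and let $p_0,p_1\in[0,1]$ satisfy*
$$p_1\ge1/L,\qquad p_0\le\min\{p_1^K,\,1-1/L\}. \tag{5}$$
*For some $w\le L^3$, the OR of $L^3$ disjoint ANDs of $w$ bits outputs $1$ on independent Bernoulli$(p_1)$ bits and $0$ on independent Bernoulli$(p_0)$ bits, each with error at most $L^{3-K}$.*

*Condition (5) holds if $p_1=1-u$ and $p_0=1-v$ with $v\ge\max\{Ku,1/L\}$.*

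*Proof.* Let $w$ be the least positive integer with $p_0^w\le L^{-K}$. Then $w\le\lceil KL\ln L\rceil\le L^3$. A union bound gives error at most $L^{3-K}$ on Bernoulli$(p_0)$ bits.

By minimality, $p_1^{K(w-1)}\ge p_0^{w-1}>L^{-K}$, with zeroth powers read as $1$. So $p_1^{w-1}\ge1/L$ and $p_1^w\ge L^{-2}$. The error on Bernoulli$(p_1)$ bits is at most $(1-L^{-2})^{L^3}\le e^{-L}\le L^{-K}$, where we used $K\ln L\le K\sqrt L\le L$.

For the last claim, $u\le1/K$ gives $p_1\ge3/4$, and $p_1^K\ge1-Ku\ge p_0$. ∎

Suppose a crude auditor uses at most $N^c$ examples at size $N$, for an integer $c\ge1$. Set $K=10c+4$. At size $L^{10}$ it uses $m\le L^{10c}$ examples, so
$$L^{3-K}\le1/(10m). \tag{6}$$

**The detector** A PAC learner gives a crude auditor, so assume that $\mathbb C^{d+4}$ has the latter. We build a detector for $\psi(q)=\epsilon'q$. Let
$$L=\big\lceil\max\{K^2,\ n,\ 1+(\ln K)/\tau,\ 4K^{2/\epsilon'}\}\big\rceil,\qquad k=L^7.$$
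Suppose $p=P(S)$ and $q=Q(S)$ satisfy $p-q\ge\epsilon'q+\tau$. Put
$$t=\lceil(\ln K)/(p-q)\rceil\le L,\qquad u=(1-p)^t,\qquad v=(1-q)^t.$$
Then $u/v\le(1-(p-q))^t\le1/K$. Since $q<p$ and $p+q\le1$, we have $q\le1/2$, and hence $1-q\ge4^{-q}$. Also $qt\le1+(\ln K)/\epsilon'$. Therefore $v\ge4^{-qt}\ge1/L$.

Divide the seats into blocks of length $t$. The bit "some seat of this block holds a member of $S$" has mean $1-u$ given $B=1$ and $1-v$ given $B=-1$. Apply Lemma 4.1 to these bits. The resulting circuit reads at most $L^7$ seats and has size at most $L^{10}$. Its depth is at most $d+4$: one layer checks the flags and three amplify. By (6) and Lemma 3.1, we have a $(\psi,\tau)$-detector with time $\mathrm{poly}(n,1/\tau,e^{1/\epsilon'})$. Only the circuit depends on $t$ and $w$. The sampler does not.

**The certificate** Let $\rho=1/(1+e^\delta)$, $\epsilon'=\epsilon/5$ and $\tau=\epsilon'\alpha\rho/2$. A violation $S$ as in Definition 3.1 has $Q(S)/M(S)\le\rho$. Lemma 3.2(ii) gives a lottery of the required size with $Q(G)/M(G)\le(1+2\epsilon')\rho$. Since $\rho\le1/2$ and $\epsilon'\le1/10$,
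$$\frac{P(G)}{Q(G)}\ge\frac{1-2\epsilon'}{1+2\epsilon'}\cdot\frac{1-\rho}\rho\ge e^{\delta-5\epsilon'}=e^{\delta-\epsilon}.$$

**The converse** Use noise-free examples $(X,c_S(X))$ as records. If $\Pr[X\in S]<1/4$, a constant is a weak hypothesis. Otherwise $M(S)\ge1/4$ and $Q(S)=0$. Run the worst-case auditor with $\alpha=1/4$, $\delta=2$ and $\epsilon=1/2$. Its output has $P(G)\ge3Q(G)$, so $P(G)-Q(G)\ge M(G)/2\ge1/16$. Apply (W) and Schapire's theorem. ∎

### 4.5 Proof of Theorem 3.6

**Part (i)** A DNF learner gives a crude auditor for DNF. Choose $K$ as in (6), and let $\psi(q)=q^{1/K}$ and $L=\lceil\max\{K^2,n,1/\tau\}\rceil$. If (1) holds, then $p_1=P(S)$ and $p_0=Q(S)$ satisfy (5). The event that a seat holds a member of $S$ is a conjunction of its features and its flag. So the amplifier of Lemma 4.1 is a DNF of size at most $L^{10}$ on $L^6$ seats. By Lemma 3.1, we obtain a $(\psi,\tau)$-detector with time $\mathrm{poly}(n,1/\tau)$.

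Take $\Lambda=2K$ and apply Lemma 3.2(ii) with $\tau=e^{-\delta}$ and $\epsilon=1/2$. The promised conjunction has $Q(S)\le Q(S)/M(S)\le e^{-\delta}$. Since $8/\alpha\le e^{\delta/\Lambda}$,
$$\frac{Q(G)}{M(G)}\le e^{-\delta}+\frac{e^{-\delta/K}+2e^{-\delta}}\alpha\le\frac{4e^{-\delta/K}}\alpha\le\frac12e^{-\delta/\Lambda}.$$
Thus $P(G)/Q(G)\ge2e^{\delta/\Lambda}-1\ge e^{\delta/\Lambda}$. The time is $\mathrm{poly}(n,e^\delta)$ because $1/\alpha\le e^\delta$.

Conversely, let examples be labeled by a DNF with $s$ terms. If positive examples have probability below $1/4$, a constant is a weak hypothesis. Otherwise some term $S$ has $P(S)\ge\alpha:=1/(4s)$ and $Q(S)=0$. Run the algorithm with $\delta=\Lambda\ln(8/\alpha)$, which takes time $\mathrm{poly}(n,s)$. Its output has $P(G)\ge3Q(G)$, so $P(G)-Q(G)\ge\alpha/4$. Apply (W) and Schapire's theorem.

**Part (ii)** We first build a detector for *disjunctions* with $\psi(q)=\epsilon q$. Under the DNF hypothesis, choose $K$ as in (6). Under the other hypothesis, let $K=\lceil(1+\ln(1/\beta))/\beta\rceil$. Put $t=\lceil\ln K/\ln(1+\epsilon)\rceil=O(1/\epsilon)$.

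Divide the seats into blocks of length $t$. Following [19], encode a block $(x_1,\dots,x_t)$ by the $(2n)^t$ features
$$\neg\big(\ell_1(x_1)\wedge\dots\wedge\ell_t(x_t)\big),$$
where the $\ell_i$ range over literals and every literal is false on an empty seat. For a disjunction $U$, define the *block bit* to be true unless all $t$ seats hold members of $U$. It is the conjunction of those features whose literals all occur in $U$.

Suppose $p=P(U)$ and $q=Q(U)$ satisfy $p\ge(1+\epsilon)q+\tau$. Let $u=q^t$ and $v=p^t$, so that $v\ge Ku$ and $v\ge\tau^t$. The block bit has mean $1-u$ given $B=-1$ and $1-v$ given $B=1$. Present the panels to the auditor with label $-B$.

- Under the DNF hypothesis, let $L=\lceil\max\{K^2,(2n)^t,\tau^{-t}\}\rceil$ and use $L^6$ blocks. Lemma 4.1 gives a DNF of size at most $L^{10}$ that predicts $-B$ with the error in (6). Apply Lemma 3.1.
- Under the other hypothesis, use $\lceil\tau^{-t}\ln(1/\beta)\rceil$ blocks. The AND of the first $w=\lceil\ln(1/\beta)/v\rceil$ block bits is a conjunction. Its error is $(1-v)^w\le\beta$ given $B=1$, and at most $wu\le(1+\ln(1/\beta))/K\le\beta$ given $B=-1$. So the $\beta$-crude auditor rejects with probability at least $0.9$. When $P=Q$, the panel is independent of its label, and the auditor accepts with that probability.

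In both cases the detector runs in time $(n/\tau)^{O(1/\epsilon)}$. Apply Lemma 3.2(i) to the records $(X,-Z)$, and let $H$ be the complement of its output. The complement $S^c$ of a conjunction $S$ is a disjunction, so for every conjunction $S$,
$$P(H)-Q(H)\ge P(S)-Q(S)-2\epsilon P(S^c)-3\tau .$$
Since $P(S^c)\le1$, this is the auditing guarantee. For labels in $\{-1,1\}$, $P(S^c)$ is at most the error of $c_S$, so $c_H$ has error at most $(1+2\epsilon)\,\mathrm{opt}+3\tau$. Replacing $\epsilon$ by $\epsilon/2$ and $\tau$ by $\tau/3$ gives the stated bounds. ∎
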